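# How Much Can Peter Lose? Sharp Distribution-Free Bounds on Cross-Attribute Externalities of Fairness Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a score for one sensitive attribute can increase its disparity with respect to another. Fernandes Machado, Jamotton and Charpentier recently obtained sharp closed-form bounds on this externality for the Wasserstein barycentric correction, assuming that the score and both attributes are jointly Gaussian. That assumption cannot be checked when the second attribute is never observed together with the score.

We remove it, and give the exact range of the externality in closed form for arbitrary square-integrable scores and arbitrary attributes. The range depends on two parameters that reduce to the two known correlations in the Gaussian model. In particular, full correction never increases another disparity by more than one third of the score variance. This constant is optimal even for independent binary attributes.

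When only the two observable margins are Gaussian, we determine exactly when each endpoint of the Gaussian interval remains valid, give a necessary and sufficient certificate of non-deterioration, and find the identified set of the residual disparity. For a hidden attribute with a fixed number of categories, we also show that the sharp bounds can be computed to any fixed accuracy in polynomial time.

## 1 Introduction

Predictive scores are usually corrected for the sensitive attributes that an institution records. The people being scored also belong to groups that it does not record, and the correction changes their score distributions too. Empirical studies show that these changes are often adverse [2]. An auditor therefore needs to know how large they can be.

Fernandes Machado, Jamotton and Charpentier [6] answer this question in a Gaussian model. Let $Z$ be the score, $D_1$ the corrected attribute and $D_2$ the hidden one. Suppose that the three variables are standardized and jointly Gaussian, with known correlations $a=\operatorname{Corr}(D_1,Z)$ and $\rho=\operatorname{Corr}(D_1,D_2)$. Their Proposition 3.1 shows that, under full correction, the change in the disparity for $D_2$ ranges over the interval with endpoints
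$$
-a^2\rho^2\pm2|a\rho|\sqrt{(1-a^2)(1-\rho^2)}. \tag{1}
$$

The auditor, however, knows at most the laws of $(D_1,Z)$ and $(D_1,D_2)$. These need not be Gaussian. Even when they are, joint Gaussianity restricts an infinite-dimensional set of compatible laws to a one-parameter family. We ask what replaces (1) without this restriction, and when (1) itself survives.

### 1.1 Related Work

Quantile-based repair goes back to Feldman et al. [5]. Chzhen et al. [3] and Le Gouic et al. [9] identify the barycentric correction as the $L^2$ projection onto scores satisfying demographic parity. Chzhen and Schreuder [4] study partial correction, and Hu et al. [7] correct several observed attributes in sequence. Yang and Tabak [12] decompose a variance into the variance of a barycenter and a transport cost. Our Proposition 2.1 restates these projection and decomposition results in the form we need.

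Kallus et al. [8] characterize the identified sets of classification disparities when the protected class is observed only in an auxiliary dataset. Schrott [11] proves that certain Gaussian couplings are extremal among all couplings of Gaussian marginals for a different functional, the Wasserstein distance to independence.

The closest work is [6], whose framework we adopt. Besides (1), it gives a Gaussian certificate of non-deterioration (Proposition 3.2) and a Gaussian bound for partial correction (Appendix B.2). For categorical attributes, it describes the identified set by an optimization problem (Proposition 3.3), whose empirical version is solved by enumeration. We know of no earlier sharp closed-form bound on the externality outside Gaussian models.

Our contributions are the following.

- We find the exact distribution-free range of the externality, for every correction intensity $\lambda$ (Theorem 3.1). The largest possible increase is $\frac{\lambda}{4-\lambda}\operatorname{Var}(Z)$ (Corollary 3.2).
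- For Gaussian margins with an arbitrary coupling, we give necessary and sufficient conditions for each endpoint of (1) to be a valid bound (Theorem 3.3).
- We show that one clause of the certificate in [6] holds for all laws, while its clause for independent attributes fails even with Gaussian margins (Corollary 3.4).
- We give an approximation scheme for the categorical identified set (Proposition 3.5).

Section 2 sets up the indices, Section 3 states the bounds, and Section 4 evaluates them numerically. All proofs are in Appendix A.

## 2 Wasserstein Audits for Arbitrary Attributes

### 2.1 Disparity Indices

Attributes take values in standard Borel spaces, so they may be categorical, continuous or vector-valued. We write $\|\cdot\|$ for $L^2$ norms and $x\vee y=\max\{x,y\}$. The probability space carries independent uniform variables whenever we need them.

For $Y\in L^2$ and an attribute $D$, let $Q_{Y\mid D}$ be the conditional quantile function. The barycenter has quantile function $\bar Q(u)=\mathbb E[Q_{Y\mid D}(u)]$. Define
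$$
\mathcal U_D(Y)=\mathbb E\int_0^1\bigl(Q_{Y\mid D}(u)-\bar Q(u)\bigr)^2du,\qquad B_D(Y)=\|\bar Q\|.
$$
The first quantity is the disparity index of [6]. It vanishes exactly when $Y$ is independent of $D$. For $D=D_j$ we write $\mathcal U_j$ and $B_j$.

The *rank* of $Y$ given $D$ is its conditional probability transform, with ties broken by independent randomization. It is a uniform variable $U$, independent of $D$, with $Y=Q_{Y\mid D}(U)$ almost surely.

### 2.2 The Correction and Its Externality

Let $U$ be the rank of $Z$ given $D_1$, and let $\bar Q_1$ be the corresponding barycenter quantile function. The corrected scores, the removed component and the externality are
$$
Z_1=\bar Q_1(U),\qquad R=Z-Z_1,\qquad Z_\lambda=Z-\lambda R,\qquad \Delta(\lambda)=\mathcal U_2(Z_\lambda)-\mathcal U_2(Z).
$$

**Proposition 2.1 (Dual form of the index).** *For every attribute $D$ and every $Y\in L^2$:*

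1. *$\mathcal U_D(Y)=\|Y\|^2-B_D(Y)^2$, and*
$$B_D(Y)=\max\{\mathbb E[Y\xi]:\ \xi\text{ independent of }D,\ \|\xi\|\le1\}.$$
2. *The map $Y\mapsto\sqrt{\mathcal U_D(Y)}$ is 1-Lipschitz on $L^2$.*
3. *$B_D(Y+f(D))=B_D(Y)$ for every centered $f(D)\in L^2$.*

*Moreover, $\mathbb E[Z_1R]=0$ and $\|R\|^2=\mathcal U_1(Z)$.* See Appendix A.1 for the proof.

Unless stated otherwise, we normalize $\mathbb E Z=0$ and $\operatorname{Var}(Z)=1$, and define nonnegative numbers $a,\sigma,\varrho$ by
$$
a^2=\mathcal U_1(Z),\qquad \sigma^2=1-a^2=\|Z_1\|^2,\qquad \varrho^2=\frac{\mathcal U_2(R)}{\|R\|^2}\in[0,1].
$$
We assume $0<a<1$ and $0<\lambda\le1$. The excluded cases are trivial: $Z_\lambda=Z$ if $a=0$ or $\lambda=0$, and $Z_\lambda=(1-\lambda)Z$ if $a=1$.

**The parameter $\varrho$.** Let $m(D_1)=\mathbb E[Z\mid D_1]$. In a location model, where $Z-m(D_1)$ is independent of $D_1$, we have $R=m(D_1)$. Then $\varrho$ is determined by the two observable margins.

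If these margins are standard bivariate Gaussian, then $a=|\operatorname{Corr}(D_1,Z)|$ and $\varrho=|\operatorname{Corr}(D_1,D_2)|$, whatever the coupling. In a location model with binary attributes,
$$\varrho^2=\bigl|\mathbb P(D_2=1\mid D_1=1)-\mathbb P(D_2=1\mid D_1=0)\bigr|.$$

In general $\mathbb E[R\mid D_1]=m(D_1)$, so Proposition 2.1(2) gives an observable lower bound:
$$
a\varrho\ \ge\ \sqrt{\mathcal U_2(m(D_1))}-\sqrt{a^2-\operatorname{Var}m(D_1)}. \tag{2}
$$

## 3 Sharp Bounds Without Joint Gaussianity

### 3.1 Closed-Form Bounds for Arbitrary Laws

For $r\in[0,1]$, put
$$
g_\pm(r)=-\lambda(2-\lambda)a^2r^2\pm2\lambda a\sigma r\sqrt{1-r^2}.
$$
These are the Gaussian endpoints of [6] at correlation $r$. Define the thresholds $r_\pm\in(0,1)$ by
$$
r_\pm^2=\frac12\left(1\mp\frac{(2-\lambda)a}{\sqrt{(2-\lambda)^2a^2+4\sigma^2}}\right).
$$

**Theorem 3.1 (Sharp distribution-free bounds).** *Fix $a\in(0,1)$ and $\lambda\in(0,1]$. Consider all laws of $(D_1,D_2,Z)$ with $Z$ standardized and $\mathcal U_1(Z)=a^2$.*

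*(1) Known lower bound on $\varrho$. For every $\rho\in[0,1]$, the set of values of $\Delta(\lambda)$ over the laws with $\varrho\ge\rho$ is exactly*
$$
\bigl[\,g_-(\rho\vee r_-),\ g_+(\rho\vee r_+)\,\bigr]. \tag{3}
$$

*(2) Known value of $\varrho$. Let $\rho\in(0,1)$. Over the laws with $\varrho=\rho$, the supremum of $\Delta(\lambda)$ is still $g_+(\rho\vee r_+)$. If $2a^2\le1+\rho$, the closure of the set of values is*
$$
\bigl[\,g_-(\tilde\rho\vee r_-),\ g_+(\rho\vee r_+)\,\bigr],\qquad
\tilde\rho=\sin\bigl(\max\{\arcsin\rho,\ 2\arcsin a-\arcsin\rho\}\bigr). \tag{4}
$$

*(3) Independent attributes. Part (2) remains true if $D_1$ and $D_2$ are required to be binary and independent, and $Z$ is required to be bounded.*

See Appendix A.2 for the proof.

**Comparison with the Gaussian interval.** For $\rho\ge r_-$, the interval (3) is the Gaussian one, now valid for every law. For $\rho\ge r_+$, the Gaussian upper endpoint is still valid. Below $r_+$ the Gaussian upper endpoint decreases to zero with $\rho$, but the distribution-free worst case stays constant.

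The condition $2a^2\le1+\rho$ holds whenever the targeted disparity is at most half of the score variance. The theorem also bounds the change in the joint index, since $D_2$ may be replaced by $(D_1,D_2)$.

**Corollary 3.2 (The largest possible increase).** *For every square-integrable score and every pair of attributes,*
$$
\mathcal U_2(Z_\lambda)-\mathcal U_2(Z)\ \le\ \frac{\lambda}{4-\lambda}\operatorname{Var}(Z).
$$
*Equality is attained. The constant cannot be improved for independent binary attributes.* See Appendix A.3 for the proof.

The examples with independent attributes use scores that are often zero and otherwise spread over many scales. They show that independence alone gives no better guarantee.

### 3.2 Gaussian Margins with an Arbitrary Coupling

Suppose now that $(D_1,Z)$ and $(D_1,D_2)$ are standard bivariate Gaussian, with correlations $a$ and $\rho$. After changing signs, we may take $a\in(0,1)$ and $\rho\in[0,1)$. This is all that can be observed in the Gaussian model of [6].

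Call a law *compatible* if it has these two margins, and let $\mathcal I_\lambda$ be the set of values of $\Delta(\lambda)$ over compatible laws. Put
$$
\kappa=\frac{a\rho\sqrt{1-\rho^2}}{\sqrt{1-a^2}}.
$$

**Theorem 3.3 (Exact domain of validity of the Gaussian bounds).** *The set $\mathcal I_\lambda$ is an interval that contains $[g_-(\rho),g_+(\rho)]$ and is contained in (3). Moreover:*

*(1) Upper endpoint. We have $\sup\mathcal I_\lambda=g_+(\rho)$ if and only if $(2-\lambda)\kappa\ge1-2\rho^2$, that is, $\rho\ge r_+$.*

*(2) Lower endpoint. At full correction, $\inf\mathcal I_1=g_-(\rho)$ if and only if $\kappa\le2\rho^2-1$ or $\kappa\ge1$.*

*(3) Residual disparity. For $\rho>0$, the identified set of $\mathcal U_2(Z_1)$ is $[0,1-a^2)$.*

See Appendix A.4 for the proof.

**What joint Gaussianity contributes.** Each condition in part (2) implies the condition in part (1). Hence the interval (1) is the identified set over all couplings if and only if
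$$
\kappa\notin(2\rho^2-1,\ 1).
$$
By contrast, the residual bound $(1-a^2)(1-\rho^2)$ of [6] is exceeded by some compatible law for every $\rho>0$.

**Corollary 3.4 (Non-deterioration without Gaussianity).** *Consider either the laws in Theorem 3.1(1) or the compatible laws of this subsection. In each class, $\Delta(\lambda)\le0$ holds for every law if and only if*
$$
4(1-a^2)(1-\rho^2)\le(2-\lambda)^2a^2\rho^2. \tag{5}
$$
See Appendix A.5 for the proof.

At $\lambda=1$, this is the second clause of the certificate in [6]. Its other clause certifies $\rho=0$, and that conclusion depends on joint Gaussianity.

### 3.3 Categorical Attributes

Inequality (2) and Theorem 3.1 give closed-form bounds for categorical attributes. The full margins can give tighter ones, and these can be approximated without enumerating hidden labels.

In this subsection the score is not standardized. Let $Z\in[0,1]$, let the law of $(D_1,Z)$ have $n$ atoms, and let $D_2$ have $L$ categories. The table of $(D_1,D_2)$ is known, and all inputs, including $\lambda$, are rational.

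**Proposition 3.5 (Approximation of the sharp bounds).** *For every integer $M\ge1$, both endpoints of the identified set of $\Delta(\lambda)$ can be computed within $24/M^2$ by solving at most $(M^2+1)^{8LM}$ linear feasibility problems of polynomial size. Accuracy $\varepsilon\le1/2$ therefore takes time $2^{O(L\varepsilon^{-1/2}\log(1/\varepsilon))}$ times a polynomial in the input length.* See Appendix A.6 for the proof.

This is a complexity guarantee. Its dependence on $\varepsilon$ is too large for high-accuracy computation.

## 4 Numerical Illustration

Take $\lambda=1$ and $a=0.5$, the values plotted in [6]. Then $r_+\approx0.601$ and $r_-\approx0.799$, and (5) holds from $\rho\approx0.961$ onward. The table evaluates the formulas. Its last column lists the endpoints of (1) that remain valid when only the margins are Gaussian.

| $\rho$ | Jointly Gaussian, (1) | All laws, (4) | Valid endpoints of (1) |
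|---|---|---|---|
| 0.20 | $[-0.180,\ 0.160]$ | $[-0.576,\ 0.326]$ | neither |
| 0.40 | $[-0.357,\ 0.277]$ | $[-0.576,\ 0.326]$ | neither |
| 0.70 | $[-0.555,\ 0.310]$ | $[-0.576,\ 0.310]$ | upper only |
| 0.90 | $[-0.542,\ 0.137]$ | $[-0.542,\ 0.137]$ | both |
| 0.97 | $[-0.439,\ -0.031]$ | $[-0.439,\ -0.031]$ | both |

For large $a$, validity is not monotone in $\rho$. At $a=0.95$, the Gaussian lower endpoint is valid for $\rho\in[0.351,0.936]\cup[0.958,1)$, up to rounding, and fails elsewhere.

## 5 Conclusion

The externality of a barycentric correction has sharp closed-form bounds that require only a finite variance. For large $\varrho$ they coincide with the Gaussian bounds. For small $\varrho$, the Gaussian model understates the possible harm.

Two questions remain open. With Gaussian margins, we bracket the endpoints that differ from the Gaussian ones but do not compute them. When $\varrho$ is known exactly and $2a^2>1+\varrho$, the lower bound in (3) is valid, but we do not determine the best one.

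## Appendix A: Proofs

Throughout, $t=1-\lambda$, so that $1-t^2=\lambda(2-\lambda)$. We write $c=\sqrt{1-\rho^2}$, $\Phi$ for the standard normal distribution function, and $\mathcal W_2$ for the quadratic Wasserstein distance.

### A.1 Proof of Proposition 2.1

Expanding the square gives $\mathcal U_D(Y)=\|Y\|^2-\|\bar Q\|^2$.

Let $\xi$ be independent of $D$, with quantile function $Q_\xi$. The rearrangement inequality, applied conditionally on $D$, gives
$$
\mathbb E[Y\xi]\le\mathbb E\int_0^1Q_{Y\mid D}\,Q_\xi=\int_0^1\bar Q\,Q_\xi\le\|\bar Q\|\,\|\xi\|.
$$
If $U$ is the rank of $Y$ given $D$, then $\xi^*=\bar Q(U)$ is independent of $D$ and satisfies $\mathbb E[Y\xi^*]=\|\xi^*\|^2=\|\bar Q\|^2$. Normalizing $\xi^*$, unless it is zero, proves (1).

For every $\xi$ independent of $D$,
$$\|Y-\xi\|^2\ge\|Y\|^2-2\|\bar Q\|\|\xi\|+\|\xi\|^2\ge\mathcal U_D(Y),$$
with equality at $\xi^*$. Thus $\sqrt{\mathcal U_D}$ is the distance to the set of variables independent of $D$, which proves (2).

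Adding $f(D)$ shifts $\bar Q$ by $\mathbb Ef(D)=0$, which proves (3). For $(Y,D)=(Z,D_1)$ we have $\xi^*=Z_1$, and the last two claims follow. ∎

### A.2 Proof of Theorem 3.1

For $\gamma\in[0,\pi/2]$,
$$
\frac{d}{d\gamma}g_\pm(\sin\gamma)=2\lambda a\sigma\Bigl(\pm\cos2\gamma-\frac{(2-\lambda)a}{2\sigma}\sin2\gamma\Bigr). \tag{6}
$$
This vanishes only at $\sin\gamma=r_\pm$. Hence $g_+$ increases up to $r_+$ and then decreases, while $g_-$ decreases down to $r_-$ and then increases.

**Step 1: validity of (3).** The variables $Z_1/\sigma$ and $R/a$ are orthonormal. In this basis, $Z$ and $Z_\lambda$ have coordinates $z=(\sigma,a)$ and $z_\lambda=(\sigma,ta)$. Proposition 2.1 gives
$$
\Delta(\lambda)=-(1-t^2)a^2+B_2(Z)^2-B_2(Z_\lambda)^2,\qquad B_2(R)=a\sqrt{1-\varrho^2}. \tag{7}
$$

Call $\xi$ *admissible* if it is independent of $D_2$ and $\|\xi\|\le1$. Associate with it the point
$$P=(x,y)=\bigl(\mathbb E[\xi Z_1]/\sigma,\ \mathbb E[\xi R]/a\bigr).$$
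Bessel's inequality gives $x^2+y^2\le1$. Since $-\xi$ is also admissible,
$$|y|\le\sqrt{1-\varrho^2},\qquad |P\cdot z|\le B_2(Z),\qquad |P\cdot z_\lambda|\le B_2(Z_\lambda).$$
Define
$$
\Gamma(P)=-(1-t^2)a^2+(P\cdot z)^2-(P\cdot z_\lambda)^2=-(1-t^2)a^2(1-y^2)+2\lambda a\sigma xy.
$$
With $r=\sqrt{1-y^2}\in[\varrho,1]$ we have $|x|\le r$, and so $g_-(r)\le\Gamma(P)\le g_+(r)$.

If $\xi$ attains $B_2(Z)$, then (7) gives $\Delta(\lambda)\le\Gamma(P)$. If $\xi$ attains $B_2(Z_\lambda)$, it gives $\Delta(\lambda)\ge\Gamma(P)$. For $\varrho\ge\rho$, it follows that
$$\min_{[\rho,1]}g_-\ \le\ \Delta(\lambda)\ \le\ \max_{[\rho,1]}g_+ .$$
By (6), these are the endpoints of (3).

**Step 2: attainment in (3).** We use the extremal Gaussian laws of [6]. Let $D_2$ and $G$ be independent standard normal variables. For $r\in[\rho,1]$, set
$$
D_1=rD_2+\sqrt{1-r^2}\,G,\qquad W_\pm=\pm\bigl(rG-\sqrt{1-r^2}\,D_2\bigr),\qquad Z=aD_1+\sigma W_\pm .
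$$
Then $W_\pm$ is independent of $D_1$, so $R=aD_1$ and $\varrho=r$. Also
$$\mathcal U_2(Z_\lambda)=\bigl(tar\mp\sigma\sqrt{1-r^2}\bigr)^2,$$
which gives $\Delta(\lambda)=g_\pm(r)$.

Since $g_-(1)=g_+(1)$, the set $g_-([\rho,1])\cup g_+([\rho,1])$ is connected. It contains both endpoints of (3), so part (1) follows.

**Step 3: the lower bound in (4).** From now on $\rho\in(0,1)$. Put
$$\alpha=\arcsin a,\qquad \beta=\arcsin\rho,\qquad \tilde\beta=\alpha+|\alpha-\beta|.$$
Then $\tilde\rho=\sin\tilde\beta$, and $2a^2\le1+\rho$ is equivalent to $\tilde\beta\le\pi/2$.

For $\gamma\in[0,\pi]$, let $P_\gamma=(\sin\gamma,-\cos\gamma)$. We have $P_\gamma\cdot z=\sin(\gamma-\alpha)$ and
$$
\Gamma(P_\gamma)=
\begin{cases}g_-(\sin\gamma),&\gamma\le\pi/2,\\ g_+(\sin\gamma),&\gamma\ge\pi/2.\end{cases} \tag{8}
$$

Suppose $\varrho=\rho$ and $\tilde\beta\le\pi/2$. If $\beta\ge\alpha$, then $\tilde\rho=\rho$ and Step 1 applies. Assume therefore that $\beta<\alpha$.

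An admissible variable attaining $B_2(R)$ has $y=c$ and $|x|\le\rho$. Hence
$$
B_2(Z)\ge h:=ac-\sigma\rho=\sin(\alpha-\beta).
$$
Here $0<h\le\sigma$, because $\alpha-\beta\le\pi/2-\alpha$.

Now let $P$ correspond to a variable attaining $B_2(Z_\lambda)$, and put $u=P\cdot z$. The vectors $z$ and $(a,-\sigma)$ are orthonormal, and $z_\lambda=(\sigma^2+ta^2)z+\lambda a\sigma\,(a,-\sigma)$. Therefore
$$
B_2(Z_\lambda)\le f(u):=(\sigma^2+ta^2)u+\lambda a\sigma\sqrt{1-u^2}.
$$
On $(-1,\sigma]$ we have $f'\ge\sigma^2-\lambda\sigma^2\ge0$. With $u^*=u\vee h$, it follows that
$$B_2(Z)\ge u^*>0,\qquad 0\le B_2(Z_\lambda)\le f(u^*).$$

Write $u^*=\sin(\gamma-\alpha)$ with $\gamma\in[\tilde\beta,\alpha+\pi/2]$. Then $f(u^*)=P_\gamma\cdot z_\lambda$, so (7) gives $\Delta(\lambda)\ge\Gamma(P_\gamma)$. If $\gamma\le\pi/2$, this equals $g_-(\sin\gamma)$ with $\sin\gamma\ge\tilde\rho$. Otherwise it is at least $-(1-t^2)a^2=g_-(1)$. In both cases $\Delta(\lambda)\ge g_-(\tilde\rho\vee r_-)$.

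**Step 4: a construction with independent binary attributes.** Fix $\gamma\in(\tilde\beta,\pi-\beta)$, which is a nonempty interval. We construct laws with $\varrho=\rho$ whose externalities converge to $\Gamma(P_\gamma)$.

Let $P=P_\gamma$, $P'=(-\rho,c)$ and $v=(1,0)$. The choice of $\gamma$ gives
$$
P\cdot v=\sin\gamma>\rho=|P'\cdot v|,\qquad P\cdot z=\sin(\gamma-\alpha)>\sin|\alpha-\beta|=|P'\cdot z|. \tag{9}
$$
In particular $P\ne\pm P'$. Define unit vectors $e_1,e_2$ and positive weights $q_1,q_2$ by
$$
\sqrt{q_1}\,e_1=\tfrac12(P+P'),\qquad \sqrt{q_2}\,e_2=\tfrac12(P-P').
$$
Since $P$ and $P'$ are unit vectors, $e_1$ and $e_2$ are orthogonal and $q_1+q_2=1$. By (9), $v\cdot e_j>0$ and $z\cdot e_j>0$. Put $p_j=(v\cdot e_j)^2$, so that $p_1+p_2=1$.

*The score.* We use the truncated power profile familiar from near-extremizers of Hardy's inequality. For $T>1$, define on $(0,\infty)$
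$$
\phi_T(u)=\min\{T,u^{-1/2}\}\mathbf 1_{\{u\le1\}},\qquad \|\phi_T\|^2=1+2\log T.
$$
Let $\epsilon=\min\{q_1,q_2\}$. Take independent variables $D_1\sim(p_1,p_2)$, a uniform $U$ and a symmetric sign $S$. For $w\in\mathbb R^2$, set
$$
W=\frac{S\,\phi_T(U/\epsilon)}{\sqrt\epsilon\,\|\phi_T\|},\qquad J(w)=\frac{w\cdot e_{D_1}}{\sqrt{p_{D_1}}}\,W,\qquad Z=J(z).
$$
The map $J$ is a linear isometry into the bounded centered variables, and $J(v)=W$.

Given $D_1=j$, we have $Z=k_jW$ with $k_j=z\cdot e_j/\sqrt{p_j}>0$. Moreover,
$$\sum_jp_jk_j=\sum_j(v\cdot e_j)(z\cdot e_j)=v\cdot z=\sigma.$$
Hence $Z_1=\sigma W$, $R=aJ((0,1))$, $Z_\lambda=J(z_\lambda)$ and $\mathcal U_1(Z)=a^2$.

*The hidden attribute.* On $\{W\ne0\}$, which has probability $\epsilon$, set $D_2=D_1$. On $\{W=0\}$, draw $D_2$ so that
$$
\mathbb P(D_1=i,D_2=j,W=0)=p_iq_j-\epsilon p_i\mathbf 1_{\{i=j\}}.
$$
These numbers are nonnegative and have the required row sums $(1-\epsilon)p_i$. It follows that $\mathbb P(D_1=i,D_2=j)=p_iq_j$, so the attributes are independent.

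*The indices.* Given $D_2=j$, the variable $J(w)$ is symmetric. The decreasing rearrangement of its modulus is
$$
u\mapsto\frac{|w\cdot e_j|}{\sqrt{p_j}}\cdot\frac{\phi_T\bigl(q_ju/(\epsilon p_j)\bigr)}{\sqrt\epsilon\,\|\phi_T\|},
$$
which is supported in $(0,1]$. For symmetric laws, averaging quantile functions amounts to averaging these rearrangements. After rescaling $u$ by $\epsilon$, we obtain
$$
B_2(J(w))=\frac1{\|\phi_T\|}\Bigl\|\sum_j\frac{q_j|w\cdot e_j|}{\sqrt{p_j}}\,\phi_T\Bigl(\frac{q_j}{p_j}\,\cdot\Bigr)\Bigr\|. \tag{10}
$$

Let $C\ge1$ and $\theta\in[1/C,C]$. The functions $\phi_T(\theta\,\cdot)$ and $\theta^{-1/2}\phi_T$ agree on $[CT^{-2},1/C]$. They are $O(T)$ below this interval, $O(1)$ above it, and zero beyond $C$. Their $L^2$ distance is therefore bounded uniformly in $T$ and $\theta$. Since $\|\phi_T\|\to\infty$, (10) gives
$$
B_2(J(w))\ \longrightarrow\ \sum_j\sqrt{q_j}\,|w\cdot e_j|=\max\{|w\cdot P|,|w\cdot P'|\}\qquad(T\to\infty).
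$$

For $w=(0,1)$ the limit is $c$, so $\varrho\to\rho$. For $w=z$ and for $w=z_\lambda=tz+\lambda\sigma v$, the limit is $w\cdot P$ by (9). Thus $\Delta(\lambda)\to\Gamma(P_\gamma)$ by (7).

*Making $\varrho$ exact.* Keep $\gamma$ fixed and run the construction with $\beta'$ in place of $\beta$, for $\beta'$ in a small closed interval around $\beta$. The inequalities (9) persist, and the limits above are uniform in $\beta'$. By (10), $\varrho$ is continuous in $\beta'$ for each $T$, and it converges to $\sin\beta'$. For large $T$, the intermediate value theorem gives a $\beta'$ with $\varrho=\rho$. The limit $\Gamma(P_\gamma)$ does not depend on $\beta'$.

**Step 5: conclusion.** By Step 4, the closure of the set of values contains $\Gamma(P_\gamma)$ for every $\gamma\in[\tilde\beta,\pi-\beta]$, even under the restrictions of part (3). If $\tilde\beta\le\pi/2$, then (8) shows that these values cover (4). Steps 1 and 3 give the reverse inclusion.

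For the supremum in general, it remains to check that $\gamma^*=\pi-\arcsin(\rho\vee r_+)$ lies in $[\tilde\beta,\pi-\beta]$. This is clear if $\rho\ge r_+$. Otherwise, evaluate the bracket in (6) for $g_+$ at $\sin\gamma=\sigma$. It equals $1-2\sigma^2-(2-\lambda)a^2<0$, so $r_+<\sigma$. Hence $\gamma^*>\pi/2+\alpha\ge\tilde\beta$. ∎

### A.3 Proof of Corollary 3.2

By translation and scaling, we may standardize $Z$. The cases $a\in\{0,1\}$ give $\Delta(\lambda)\le0$. Otherwise, Theorem 3.1(1) with $\rho=0$ gives $\Delta(\lambda)\le g_+(r_+)=\lambda b$, where
$$
b=\frac a2\Bigl(\sqrt{(2-\lambda)^2a^2+4\sigma^2}-(2-\lambda)a\Bigr).
$$
This is the positive root of $b^2+(2-\lambda)a^2b=a^2(1-a^2)$, an equation that can be rewritten as
$$
(b-a^2)^2=a^2\bigl(1-(4-\lambda)b\bigr).
$$
Hence $b\le1/(4-\lambda)$, with equality at $a^2=1/(4-\lambda)$. Theorem 3.1(1) gives attainment. Theorem 3.1(3), with any $\rho\in(0,r_+]$, gives optimality for independent binary attributes. ∎

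### A.4 Proof of Theorem 3.3

Write $X=D_1$, $D=D_2$ and $G=(X-\rho D)/c$. Then $G$ is standard normal and independent of $D$. Compatible laws correspond exactly to scores $Z=aX+\sigma W$ with $W$ standard normal and independent of $X$. For each of them, $Z_\lambda=taX+\sigma W$ and $\varrho=\rho$, so $\mathcal I_\lambda$ lies in (3). The choices $W_\pm=\pm(\rho G-cD)$ give the values $g_\pm(\rho)$.

Any two compatible triples can be realized with the same $D$. Choosing between them with an independent coin of bias $\theta$ gives a compatible triple. If the coins are generated from one uniform variable, this triple is $L^2$-continuous in $\theta$. By Proposition 2.1(2), the identified sets of $\Delta(\lambda)$ and $\mathcal U_2(Z_1)$ are intervals.

**Step 1: an exact identity.** Fix a sign $\pm$, and put $\zeta=\sigma(W-W_\pm)$. For $\tau\in\{t,1\}$,
$$
\tau aX+\sigma W=s_\tau G+\zeta+m_\tau D,\qquad s_\tau=\tau ac\pm\sigma\rho,\qquad m_\tau=\tau a\rho\mp\sigma c.
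$$
Parts (1) and (3) of Proposition 2.1 give
$$
\mathcal U_2(\tau aX+\sigma W)=\mathcal U_2(s_\tau G+\zeta)+m_\tau^2+2m_\tau\mathbb E[\zeta D].
$$
We have $\mathbb E[\zeta X]=0$. Also, $\|W\|=\|W_\pm\|$ implies $\mathbb E[\zeta W_\pm]=-\|\zeta\|^2/(2\sigma)$. Since $D=\rho X\mp cW_\pm$, we get
$$\mathbb E[\zeta D]=\pm\frac{c\|\zeta\|^2}{2\sigma}.$$
Subtract the case $\tau=1$ from the case $\tau=t$. Using $m_t^2-m_1^2=g_\pm(\rho)$ and $m_t-m_1=-\lambda a\rho$, we obtain
$$
\Delta(\lambda)-g_\pm(\rho)=\mathcal U_2(s_tG+\zeta)-\mathcal U_2(s_1G+\zeta)\mp\lambda\kappa\|\zeta\|^2. \tag{11}
$$

**Step 2: sufficiency in (1) and (2).** By (6),
$$\rho\ge r_+\iff(2-\lambda)\kappa\ge1-2\rho^2,\qquad \rho\ge r_-\iff(2-\lambda)\kappa\le2\rho^2-1.$$
Theorem 3.1(1) covers these two cases.

It remains to treat $\lambda=1$ and $\kappa\ge1$. Since $\mathcal U_2(s_1G)=0$, Proposition 2.1(2) gives $\mathcal U_2(s_1G+\zeta)\le\|\zeta\|^2$. The lower sign in (11) then yields
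$$\Delta(1)-g_-(\rho)\ge(\kappa-1)\|\zeta\|^2\ge0.$$

**Step 3: a perturbation that preserves both margins.** We use a needle variation, as in the calculus of variations: the score is changed substantially on a small hidden group. We then restore the margins at a smaller cost.

Fix $k\in\mathbb R$. For $0<\eta\le1$, let $A=\{|D|\le\eta\}$ and $\delta=\mathbb P(A)$, which is of order $\eta$. Set
$$
Y=W_\pm-\frac k\sigma\,G\,\mathbf 1_A,\qquad W=\Phi^{-1}(U),
$$
where $U$ is the rank of $Y$ given $X$. Then $W$ is standard normal and independent of $X$, so it defines a compatible law. We claim that
$$
\|W-Y\|^2=o(\delta)\qquad(\eta\to0). \tag{12}
$$

Since $W$ and $Y$ are comonotone given $X$,
$$\|W-Y\|^2=\mathbb E[e_\eta(X)],\qquad e_\eta(x)=\mathcal W_2^2\bigl(\mathcal L(Y\mid X=x),\mathcal N(0,1)\bigr).$$
Given $X=x$, the variable $D$ is $\mathcal N(\rho x,c^2)$. Hence $\mathbb P(A\mid X=x)\le\eta/c$. On $A$ we have $|G|\le(|x|+1)/c$. Coupling $Y$ with $W_\pm$ therefore gives
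$$e_\eta(x)\le C\eta(1+x^2),$$
with $C$ independent of $x$ and $\eta$.

Now fix $x$. There is an $M$, independent of $\eta$, such that $Y$ and $W_\pm$ both lie in $(-M,M)$ on $A$. The conditional distribution function of $Y$ therefore equals $\Phi$ outside $(-M,M)$, and is within $\eta/c$ of $\Phi$ everywhere. Its quantile function equals $\Phi^{-1}$ outside $[\Phi(-M),\Phi(M)]$, and is within $\eta/(c\,\Phi'(M))$ of $\Phi^{-1}$ inside.

Thus $e_\eta(x)=O(\eta^2)$ for each $x$. Dominated convergence, applied to $e_\eta/\eta$, proves (12).

By (12), $\zeta=-kG\mathbf 1_A+o(\sqrt\delta)$ in $L^2$. Given $D$, the variable $sG-kG\mathbf 1_A$ is centered normal, with standard deviation $|s-k|$ on $A$ and $|s|$ elsewhere. Its index is therefore
$$\mathcal U_2(sG-kG\mathbf 1_A)=\delta(1-\delta)F(s,k),\qquad F(s,k)=(|s|-|s-k|)^2.$$
Proposition 2.1(2) and (11) now give
$$
\frac{\Delta(\lambda)-g_\pm(\rho)}{\delta}\ \longrightarrow\ H_\pm(k):=F(s_t,k)-F(s_1,k)\mp\lambda\kappa k^2. \tag{13}
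$$

**Step 4: necessity in (1) and (2).** Suppose first that $s_ts_1\ge0$, and take $k=2(s_t+s_1)$. Then $F(s_t,k)=4s_1^2$ and $F(s_1,k)=4s_t^2$. Since $s_1-s_t=\lambda ac$,
$$
\begin{aligned}
H_\pm(k)&=4\lambda ac\,(s_t+s_1)\Bigl(1\mp\frac\rho\sigma(s_t+s_1)\Bigr)\\
&=4\lambda ac\,(s_t+s_1)\bigl(1-2\rho^2\mp(2-\lambda)\kappa\bigr).
\end{aligned} \tag{14}
$$

For the upper sign, $s_t\ge0$ and $s_1>0$. If $(2-\lambda)\kappa<1-2\rho^2$, then (14) is positive. By (13), $\Delta(\lambda)>g_+(\rho)$ for small $\eta$. This proves (1).

For the lower sign, let $\lambda=1$ and $2\rho^2-1<\kappa<1$. Now $s_0=-\sigma\rho$ and $s_1=ac-\sigma\rho$. There are three cases.

- If $\rho>0$ and $s_1\le0$, then (14) applies and is negative.
- If $\rho>0$ and $s_1>0$, take $k=2s_0<0$. Then $F(s_0,k)=0$ and $F(s_1,k)=k^2$, so $H_-(k)=(\kappa-1)k^2<0$.
- If $\rho=0$, take independent standard normal $X,W,N$ and set $D=\operatorname{sign}(XW)|N|$. Then $D$ is standard normal and independent of each of $X$ and $W$ separately. The law is compatible and $\mathcal U_2(Z_1)=0$. However, $\mathbb E[Z^2\operatorname{sign}D]=2a\sigma\,\mathbb E|XW|>0$, so $\mathcal U_2(Z)>0$ and $\Delta(1)<0=g_-(0)$.

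In each case some compatible law has $\Delta(1)<g_-(\rho)$. This proves (2).

**Step 5: the residual disparity.** We have $\mathcal U_2(Z_1)=\sigma^2(1-B_2(W)^2)$. This is zero when $W$ is independent of $(X,D)$.

If it equals $\sigma^2$, then the nondecreasing functions $Q_{W\mid D}$ average to zero. Almost all of them are therefore constant, so $W=f(D)$ for some $f$. The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_n(D)\mid X]=\rho^n\mathrm{He}_n(X)$. For $\rho>0$, the identity $\mathbb E[W\mid X]=0$ then forces $f=0$, a contradiction.

To approach $\sigma^2$, let $T_n$ be the fractional part of $nD$, and let $Y_n=\Phi^{-1}(T_n)$. Given $X=x$, the density of $T_n$ on $(0,1)$ is
$$
1+2\sum_{l\ge1}e^{-2\pi^2l^2n^2c^2}\cos\bigl(2\pi l(u-n\rho x)\bigr).
$$
It is within some $\epsilon_n\to0$ of $1$, uniformly in $(x,u)$. The conditional density of $Y_n$ thus lies between $(1-\epsilon_n)\Phi'$ and $(1+\epsilon_n)\Phi'$. A maximal coupling gives
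$$\mathcal W_2^2\bigl(\mathcal L(Y_n\mid X),\mathcal N(0,1)\bigr)\le2\epsilon_n.$$

Let $W_n=\Phi^{-1}(U_n)$, where $U_n$ is the rank of $Y_n$ given $X$. It defines a compatible law, and $\|W_n-Y_n\|\to0$. Since $Y_n$ is a function of $D$, we have $\mathcal U_2(Y_n)=\operatorname{Var}(Y_n)\to1$. Hence $\mathcal U_2(\sigma W_n)\to\sigma^2$. The identified set is an interval, so it equals $[0,\sigma^2)$. ∎

### A.5 Proof of Corollary 3.4

Write
$$g_+(r)=\lambda ar\bigl(2\sigma\sqrt{1-r^2}-(2-\lambda)ar\bigr).$$
The bracket decreases in $r$, and (5) says that it is nonpositive at $\rho$. Under (5), $g_+\le0$ on $[\rho,1]$, so Theorem 3.1(1) gives $\Delta(\lambda)\le0$ in both classes.

Suppose (5) fails, so that $\rho<1$. If $\rho>0$, then $g_+(\rho)>0$ is attained by a Gaussian law. If $\rho=0$, Theorem 3.3(1) gives $\sup\mathcal I_\lambda>g_+(0)=0$. These laws belong to both classes. ∎

### A.6 Proof of Proposition 3.5

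Let $(d_i,z_i)$ be the atoms of $(D_1,Z)$, with masses $w_i$. Discard empty hidden categories, and put $q_j=\mathbb P(D_2=j)$. The laws with the given margins form the polytope
$$
\Pi=\Bigl\{\pi\ge0:\ \sum_j\pi_{ij}=w_i,\quad \sum_{i:\,d_i=d}\pi_{ij}=\mathbb P(D_1=d,D_2=j)\Bigr\}.
$$
Let $\mu_j(\pi)$ and $\mu'_j(\pi)$ be the laws of $Z$ and $Z_\lambda$ given $D_2=j$. Since $q_j$ is fixed, they are linear in $\pi$. Each is supported on a fixed set of at most $n^2$ points of $[0,1]$, because $\bar Q_1$ takes at most $n$ values.

**Step 1: a metric that controls the index.** For a law $\mu$ on $[0,1]$ and $s,u\in[0,1]$, put
$$S_\mu(s)=\int(z-s)_+\,d\mu(z),\qquad I_\mu(u)=\int_u^1Q_\mu.$$
These functions satisfy the standard conjugacy relations (cf. [10])
$$
S_\mu(s)=\max_u\{I_\mu(u)-(1-u)s\},\qquad I_\mu(u)=\min_s\{S_\mu(s)+(1-u)s\}.
$$
Both follow from $\int_u^1(Q_\mu-s)\le\int_0^1(Q_\mu-s)_+$, with equality when $Q_\mu\le s$ before $u$ and $Q_\mu\ge s$ after it. Hence
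$$d(\mu,\nu):=\|S_\mu-S_\nu\|_\infty=\|I_\mu-I_\nu\|_\infty.$$

The function $Q_\mu+Q_\nu$ is nondecreasing with values in $[0,2]$. Integrating over its level sets gives
$$
\Bigl|\int Q_\mu^2-\int Q_\nu^2\Bigr|=\Bigl|\int(Q_\mu+Q_\nu)(Q_\mu-Q_\nu)\Bigr|\le2d(\mu,\nu).
$$
If each of $L$ laws moves by at most $\epsilon$ in $d$, so does their barycenter. The index $\sum_jq_j\int Q_{\mu_j}^2-\int\bar Q^2$ then changes by at most $4\epsilon$.

**Step 2: a small net.** The following is an elementary form of the entropy bound for convex functions [1]. Let $\mathcal G$ be the set of laws whose quantile function has at most $2M$ steps, with all values and breakpoints in $\{0,M^{-2},\dots,1\}$. Then $|\mathcal G|\le(M^2+1)^{4M}$.

Given $\mu$, cut $(0,1)$ at the multiples of $1/M$ and at the points where $Q_\mu$ crosses a multiple of $1/M$. This leaves at most $2M$ intervals, each with length and oscillation at most $1/M$.

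Replacing $Q_\mu$ by its mean on each interval changes $I_\mu$ by at most $M^{-2}$. Rounding the values down to the grid costs at most $M^{-2}$. Rounding the breakpoints down costs at most $M^{-2}$ more, since the jumps sum to at most one. Thus $d(\mu,\mathcal G)\le3M^{-2}$.

**Step 3: the algorithm.** For each tuple $(\nu_j,\nu'_j)_{j\le L}\in\mathcal G^{2L}$, test whether some $\pi\in\Pi$ satisfies
$$
d(\mu_j(\pi),\nu_j)\le3M^{-2},\qquad d(\mu'_j(\pi),\nu'_j)\le3M^{-2}\qquad\text{for all }j.
$$
The functions $S$ involved are piecewise linear with fixed knots, and $S_{\mu_j(\pi)}$ and $S_{\mu'_j(\pi)}$ are linear in $\pi$. It suffices to impose the constraints at the knots, so each test is a linear feasibility problem of polynomial size.

Assign to each feasible tuple the index of $(\nu'_j)$ minus the index of $(\nu_j)$. By Step 1, this value is within $24M^{-2}$ of the externality of any $\pi$ that passes the test. By Step 2, every $\pi\in\Pi$ passes some test. The largest and smallest assigned values are therefore within $24M^{-2}$ of the two endpoints. ∎
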